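# A sharp curvature threshold for strong duality in mixed second-order programs with multiple arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed second-order symmetric dual pair of Kailey and Gupta with $k\ge2$ objectives, the Pareto order, and bonvex kernels that are strongly concave in the second variable $y$. Suppose that the Mond–Weir block has at least $k$ $y$-variables and that its negated Hessians all lie between $A$ and $\kappa A$ for one positive definite matrix $A$. We prove that the value of a weakly efficient primal solution with weight $\lambda$ is an efficient value of the dual with that weight, provided
$$\kappa(\kappa-1)\le\frac{\lambda_{\min}}{1-\lambda_{\min}}.$$
The bound is exact for every weight. Above it, for pointed cones and Wolfe and Mond–Weir blocks with at least $k$ and $k+1$ $y$-variables, we construct smooth examples with any prescribed positive duality gap. They satisfy all hypotheses of the published strong duality theorem, which is therefore false as stated. In the same setting, if two objectives must share their Mond–Weir argument, such gaps occur for every $\kappa>1$.

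*2020 Mathematics Subject Classification.* 90C29, 90C30, 90C46, 49N15

*Keywords.* Multiobjective programming, Mixed symmetric duality, Bonvexity, Duality gap, Condition number

## 1 Introduction

A dual program supplies bounds for a primal program, and strong duality says that the best bound is exact. With several objectives this is a delicate statement, since an efficient point need not minimize any weighted sum. Second-order programs add a further difficulty. They see their data only through quadratic Taylor models, and an efficient point may reflect the model rather than the function.

Second-order duality goes back to Mangasarian [10] and Mond [11]. Suneja et al. [14] studied a Mond–Weir type symmetric pair in which each objective has its own second-order argument. Gupta and Kailey [6] treated a Wolfe type pair with cone-bonvex kernels. Husain and Ahmad [7] and Ahmad and Husain [2] corrected inconsistencies in earlier second-order duality theorems, and Debnath et al. [4] removed a hypothesis from a higher-order theorem.

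Mixed pairs join a Wolfe block to a Mond–Weir block. Over cones they were studied by Ahmad and Husain [1] in first order, by Kailey et al. [9] in second order, and by Dubey et al. [5] in higher order. The closest work is that of Kailey and Gupta [8], who formulated the mixed pair with multiple arguments. Their strong duality theorem is derived from the Fritz John conditions, under nonsingularity, independence and third-derivative hypotheses at the solution.

We show that those hypotheses do not exclude a duality gap, even with global bonvexity and a free choice of the dual point and weight. For the Pareto order we replace them by strong concavity and a bound on the curvature ratio of the Mond–Weir kernel, and we find the best possible bound. For two equal weights it is the golden ratio. We know of no earlier result of this kind for symmetric dual programs. It also explains what the multiple arguments contribute: once two of them are tied together, no ratio greater than one suffices.

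Section 2 fixes the notation. Section 3 states the programs and proves the duality theorems. Section 4 constructs the examples. Section 5 lists special cases, and Section 6 concludes.

## 2 Notations and preliminaries

Throughout, $k\ge2$ and the ordering cone is $K=\mathbb R^k_+$. Inequalities $\le$ and $<$ between vectors hold in every component, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the semidefinite order. Smooth means $C^\infty$. The positive polar of a cone $C$ is $C^*=\{z: z^Ty\ge0\text{ for all }y\in C\}$.

Let $\Lambda=\{\lambda\in\mathbb R^k:\lambda>0,\ \sum_i\lambda_i=1\}$. For $\lambda\in\Lambda$ put $\lambda_{\min}=\min_i\lambda_i$ and
$$c(\lambda)=\frac{\lambda_{\min}}{1-\lambda_{\min}},\qquad \kappa^*(\lambda)=\frac{1+\sqrt{1+4c(\lambda)}}2 .$$
Thus $\kappa^*>1$ and $\kappa^*(\kappa^*-1)=c(\lambda)$.

**Definition 1.** A feasible point of a vector minimization problem, with value $\ell$, is *weakly efficient* if no feasible value $L$ satisfies $L<\ell$. It is *efficient* if no feasible value satisfies $L\le\ell$, $L\ne\ell$. For maximization the inequalities are reversed.

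**Definition 2** (cf. [8]). A $C^2$ map $h:\mathbb R^m\to\mathbb R^k$ is *bonvex at $y$ relative to a cone $C$* if there is a function $\eta$ such that $\eta(v,y)+y\in C$ for all $v\in C$, and
$$h_i(v)-h_i(y)+\tfrac12\zeta^T\nabla^2h_i(y)\zeta\ \ge\ \eta(v,y)^T[\nabla h_i(y)+\nabla^2h_i(y)\zeta]\tag{1}$$
for all $i$ and all $v,\zeta\in\mathbb R^m$.

This is $K$-$\eta$-bonvexity together with the cone condition on $\eta$ in [8, Theorem 1].

The Taylor model of a scalar function $h$ is
$$Q_h(y;w)=h(y)+\nabla h(y)^T(w-y)+\tfrac12(w-y)^T\nabla^2h(y)(w-y).$$
If $H=\nabla^2h(y)\succeq0$, then
$$Q_h(y;w)\ge h(y)-\tfrac12\zeta^TH\zeta+(w-y)^T[\nabla h(y)+H\zeta],\tag{2}$$
since the difference is $\frac12(w-y-\zeta)^TH(w-y-\zeta)$. Taking $\eta=w-y$, we see that a map with convex components is bonvex at $y$ relative to $C$ if for every $v$ there is a $w$ with
$$Q_{h_i}(y;w)\le h_i(v)\ \text{ for all }i,\qquad w\in C\ \text{ whenever }v\in C.\tag{3}$$

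**Lemma 1.** *Let $\kappa>1$, and let $h:\mathbb R^m\to\mathbb R$ be $C^2$ with $I\preceq\nabla^2h\preceq\kappa I$. Let $\xi\ne0$ satisfy $\nabla h(w)^T\xi=0$. Put $H=\nabla^2h(w+\xi)$ and $\Delta=\nabla h(w+\xi)-\nabla h(w)$. Then*
$$h(w)-h(w+\xi)+\tfrac12\Delta^TH^{-1}\Delta<\tfrac12\kappa(\kappa-1)|\xi|^2 .$$

**Proof** A convex function with $\kappa$-Lipschitz gradient satisfies $h(w+\xi)-h(w)-\nabla h(w)^T\xi\ge|\Delta|^2/(2\kappa)$ [12, Theorem 2.1.5]. Since $H^{-1}\preceq I$, the left side of the claim is at most $\frac12(1-1/\kappa)|\Delta|^2$. This settles the case $|\Delta|<\kappa|\xi|$.

Otherwise $|\Delta|=\kappa|\xi|$. As $\Delta=\int_0^1\nabla^2h(w+t\xi)\xi\,dt$, continuity forces $\nabla^2h(w+t\xi)\xi=\kappa\xi$ for all $t\in[0,1]$. The left side is then zero. □

## 3 Mixed multiobjective second-order symmetric dual programs

Let $C_1\subseteq\mathbb R^{n_1}$, $C_2\subseteq\mathbb R^{n_2}$, $C_3\subseteq\mathbb R^{m_1}$ and $C_4\subseteq\mathbb R^{m_2}$ be closed convex cones with nonempty interiors. Put $X=C_1\times C_2$ and $Y=C_3\times C_4$. The kernels $f:\mathbb R^{n_1}\times\mathbb R^{m_1}\to\mathbb R^k$ and $g:\mathbb R^{n_2}\times\mathbb R^{m_2}\to\mathbb R^k$ are $C^2$, and
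$$\Phi(x,y)=f(x_1,y_1)+g(x_2,y_2).$$
The Wolfe block $f$ may be absent, in which case $n_1=m_1=0$ and $f=0$. The programs of [8] are as follows.

**Primal problem (RP).** Minimize $L=L^W+L^{MW}$ over $(x,y,\lambda,p,r)$, where
$$L_i^W=f_i+y_1^Tz_1-\tfrac12\sum_j\lambda_jp_j^T\nabla_{y_1y_1}f_j\,p_j,\qquad L_i^{MW}=g_i-\tfrac12r_i^T\nabla_{y_2y_2}g_i\,r_i,$$
subject to $x\in X$, $\lambda\in\Lambda$ and
$$\begin{aligned}z_1&:=-\sum_i\lambda_i[\nabla_{y_1}f_i+\nabla_{y_1y_1}f_i\,p_i]\in C_3^*,\\ z_2&:=-\sum_i\lambda_i[\nabla_{y_2}g_i+\nabla_{y_2y_2}g_i\,r_i]\in C_4^*,\qquad y_2^Tz_2\le0 .\end{aligned}\tag{4}$$
Here $f$ is evaluated at $(x_1,y_1)$ and $g$ at $(x_2,y_2)$.

**Dual problem (RD).** Maximize $M$ over $(u,v,\lambda,q,s)$, where
$$M_i=f_i-u_1^T\tilde z_1-\tfrac12\sum_j\lambda_jq_j^T\nabla_{x_1x_1}f_j\,q_j+g_i-\tfrac12s_i^T\nabla_{x_2x_2}g_i\,s_i,$$
subject to $v\in Y$, $\lambda\in\Lambda$ and
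$$\begin{aligned}\tilde z_1&:=\sum_i\lambda_i[\nabla_{x_1}f_i+\nabla_{x_1x_1}f_i\,q_i]\in C_1^*,\\ \tilde z_2&:=\sum_i\lambda_i[\nabla_{x_2}g_i+\nabla_{x_2x_2}g_i\,s_i]\in C_2^*,\qquad u_2^T\tilde z_2\le0 .\end{aligned}\tag{5}$$
Here $f$ is evaluated at $(u_1,v_1)$ and $g$ at $(u_2,v_2)$.

As in [8], the weight is a variable of each program, and a subscript $\bar\lambda$ means that it has been fixed. We use two conditions.

**(B)** For all $x\in X$ and $v\in Y$, the maps $f(\cdot,v_1)$, $g(\cdot,v_2)$, $-f(x_1,\cdot)$, $-g(x_2,\cdot)$ are bonvex at every point relative to $C_1,C_2,C_3,C_4$, respectively.

**(H$_\kappa$)** There are $\delta>0$ and a positive definite matrix $A$ such that, for all $i$, all $x\in X$ and all $y$,
$$-\nabla_{y_1y_1}f_i\succeq\delta I,\qquad A\preceq-\nabla_{y_2y_2}g_i\preceq\kappa A .$$

**Theorem 1** (Weak duality [8]). *Let $(x,y,\lambda,p,r)$ be feasible for (RP). Let $-f(x_1,\cdot)$ and $-g(x_2,\cdot)$ be bonvex at $y_1$ and $y_2$ relative to $C_3$ and $C_4$. Then*
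$$\lambda^TL\ge\lambda^T\Phi(x,v)\quad\text{for all }v\in Y.\tag{6}$$
*Under (B), $\lambda^TL\ge\lambda^TM$ for every feasible point of $(RD)_\lambda$.*

**Proof** Apply (1) with $\zeta=p_i$ and $\zeta=r_i$, and sum with weights $\lambda_i$. By (4), the right sides are at least $-y_1^Tz_1$ and $-y_2^Tz_2\ge0$. Adding gives (6). In the same way, (B) and (5) give $\lambda^T\Phi(x,v)\ge\lambda^TM$. □

The next lemma is where the separate arguments $r_i$ are used. Its first step is the scalarization of Pascoletti and Serafini [13].

**Lemma 2.** *Let $m_2\ge k$ and $\bar\lambda\in\Lambda$, and assume (H$_\kappa$) with $\kappa\le\kappa^*(\bar\lambda)$. For $x\in X$, let $y(x)$ be the unique maximizer of $\bar\lambda^T\Phi(x,\cdot)$ on $Y$, and let $V(x)$ be the maximum. If $\ell\in\mathbb R^k$ satisfies*
$$\bar\lambda^T\ell\ge V(x),\qquad \ell\ne\Phi(x,y(x)),$$
*then (RP) has a feasible point with $L<\ell$.*

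**Proof** A linear change of the variables $y_2$, $r_i$ and of the cone $C_4$ makes $A=I$. Increasing $\kappa$, we may assume $\kappa(\kappa-1)=c:=c(\bar\lambda)$.

Let $w=(w_1,w_2)$ minimize the strongly convex function $\max_i[\ell_i-\Phi_i(x,\cdot)]$ on $Y$. Put
$$d=\ell-\Phi(x,w),\qquad \rho=\max_id_i,\qquad J=\{i:d_i=\rho\}.$$
The optimality condition provides weights $\alpha_i\ge0$, with sum one and vanishing off $J$, such that
$$(z_1,z_2):=-\sum_i\alpha_i\nabla_y\Phi_i(x,w)\in C_3^*\times C_4^*,\qquad w_1^Tz_1=w_2^Tz_2=0.\tag{7}$$

We have $\bar\lambda^Td\ge0$, so $\rho\ge0$. If $\rho=0$, then $d=0$, which gives $w=y(x)$ and $\ell=\Phi(x,y(x))$. Hence $\rho>0$. From $0\le\bar\lambda_id_i+(1-\bar\lambda_i)\rho$ we obtain
$$d_i\ge-\rho/c\quad\text{for all }i.\tag{8}$$

We first find a point with weight $\alpha$ that satisfies (4) and $L<\ell$. Take $y_1=w_1$ and $p=0$, so that $L^W=f(x_1,w_1)$. If $J=\{1,\dots,k\}$, then $y_2=w_2$ and $r=0$ give $L_i=\ell_i-\rho$, as required.

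Otherwise fix $j\notin J$ and write $h=-g(x_2,\cdot)$. Since $m_2\ge k$, there is a vector $\xi$ with
$$|\xi|^2=2\rho/c,\qquad \nabla h_i(w_2)^T\xi=0\ \ (i\ne j),\qquad \nabla h_j(w_2)^T\xi\ge0 .$$
For $\tau\ge1$ set $y_2=w_2+\tau\xi$ and
$$r_i=\nabla^2h_i(y_2)^{-1}[\nabla h_i(w_2)-\nabla h_i(y_2)]\ \ (i\in J),\qquad r_i=0\ \ (i\notin J).$$
The vectors $z_1,z_2$ in (4) are then those in (7), and $y_2^Tz_2=0$.

For $i\in J$ and $\tau=1$, Lemma 1 gives
$$L_i<\Phi_i(x,w)+\tfrac12c|\xi|^2=\ell_i .$$
These strict inequalities persist for some $\tau>1$. For that $\tau$ and $i\notin J$, strong convexity and (8) give
$$L_i\le\Phi_i(x,w)-\tau^2\rho/c<\Phi_i(x,w)+d_i=\ell_i .$$

Finally, replace $\alpha$ by $\lambda=(1-\varepsilon)\alpha+\varepsilon\bar\lambda\in\Lambda$. The weighted Hessians have bounded inverses. So $z_1$ and $z_2$ can be kept unchanged by adding one vector of size $O(\varepsilon)$ to all $p_i$ and another to all $r_i$. The resulting point is feasible, and $L<\ell$ for small $\varepsilon$. □

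**Theorem 2** (Strong duality). *Let $m_2\ge k$, and let $(\bar x,\bar y,\bar\lambda,\bar p,\bar r)$ be a weakly efficient solution of (RP) with value $\bar L$. Suppose that*

(*i*) *(H$_\kappa$) holds with $\kappa\le\kappa^*(\bar\lambda)$,*

(*ii*) *$-f(\bar x_1,\cdot)$ and $-g(\bar x_2,\cdot)$ are bonvex at $\bar y_1$ and $\bar y_2$ relative to $C_3$ and $C_4$.*

*Let $\hat y$ maximize $\bar\lambda^T\Phi(\bar x,\cdot)$ on $Y$. Then $(\bar x,\hat y,\bar\lambda,0,0)$ is feasible for $(RD)_{\bar\lambda}$ and has value $\bar L$. If (B) holds, it is efficient for $(RD)_{\bar\lambda}$.*

**Proof** By (6), $\bar\lambda^T\bar L\ge V(\bar x)$. Lemma 2 and weak efficiency therefore give $\bar L=\Phi(\bar x,\hat y)$. If $V(x)<V(\bar x)$ for some $x\in X$, Lemma 2 applied at $x$ would contradict weak efficiency. Thus $\bar x$ minimizes $V$ on $X$.

We now use Danskin's argument [3]. Put $\Psi=\bar\lambda^T\Phi$. Uniform strong concavity and the variational inequalities at $y(x)$ and $\hat y$ give, for a constant $\delta'>0$,
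$$\delta'|y(x)-\hat y|\le|\nabla_y\Psi(x,\hat y)-\nabla_y\Psi(\bar x,\hat y)| .$$
So $y(x)\to\hat y$ as $x\to\bar x$. For $x\in X$ and $x_\tau=\bar x+\tau(x-\bar x)$ with $0<\tau\le1$, we have
$$\Psi(x_\tau,y(x_\tau))\ge V(\bar x)\ge\Psi(\bar x,y(x_\tau)).$$
Subtracting, dividing by $\tau$ and letting $\tau\to0$ yields $(x-\bar x)^T\nabla_x\Psi(\bar x,\hat y)\ge0$.

As $X$ is a product of convex cones, $\nabla_{x_j}\Psi(\bar x,\hat y)$ belongs to $C_j^*$ and is orthogonal to $\bar x_j$, for $j=1,2$. Hence $(\bar x,\hat y,\bar\lambda,0,0)$ satisfies (5), and its value is $\Phi(\bar x,\hat y)=\bar L$. Efficiency follows from Theorem 1 and $\bar\lambda>0$. □

**Theorem 3** (Converse duality). *Let $n_2\ge k$, assume (B), and let $(\bar u,\bar v,\bar\lambda,\bar q,\bar s)$ be weakly efficient for (RD). Suppose that there are $\delta>0$ and a positive definite $A$ with*
$$\nabla_{x_1x_1}f_i\succeq\delta I,\qquad A\preceq\nabla_{x_2x_2}g_i\preceq\kappa^*(\bar\lambda)A$$
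*for all $i$, all $u$ and all $v\in Y$. Let $\hat x$ minimize $\bar\lambda^T\Phi(\cdot,\bar v)$ on $X$. Then $(\hat x,\bar v,\bar\lambda,0,0)$ is efficient for $(RP)_{\bar\lambda}$, and the two values are equal.*

**Proof** Interchanging the two variables of each kernel and changing its sign turns (RD) into (RP), with $L=-M$. Apply Theorem 2. □

## 4 Programs with a duality gap

Theorem 2 of [8] asserts that $(\bar x,\bar y,\bar\lambda,0,0)$ is dual feasible with value $\bar L$. For the Pareto order, its hypotheses at the weakly efficient solution are the following.

**(KG)** The matrices $\nabla_{y_1y_1}f_i$ and $\nabla_{y_2y_2}g_i$ are nonsingular. Each of the families $\{\nabla_{y_1}f_i\}$ and $\{\nabla_{y_2}g_i+\nabla_{y_2y_2}g_i\,\bar r_i\}$ is linearly independent. The vector $\sum_i\bar\lambda_i\nabla_{y_1}(\nabla_{y_1y_1}f_i\,\bar p_i)\bar p_i$ is not a nonzero element of the span of the first family, and its vanishing implies $\bar p=0$.

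The last requirement holds whenever $\bar p=0$.

**Example 1.** Let $m_1=k$ and $m_2=k+1$, let the cones be nonnegative orthants, and let $e_i$ denote coordinate vectors. Put
$$f_i=-\tfrac12|y_1|^2-e_i^Ty_1,\qquad g_i=-\tfrac12|y_2|^2-e_i^Ty_2 .$$
Condition (B) follows from (3) with $w=v$. For any weight, the point $\bar x=0$, $\bar y_1=0$, $\bar p=0$, $\bar y_2=e_{k+1}$, $\bar r_i=-e_{k+1}$ is feasible, satisfies (KG) and has value $0$. It is efficient by (6) with $v=0$. But every dual objective at $(\bar x,\bar y,\bar\lambda,0,0)$ equals $-\frac12$.

The faulty step in [8] is equation (51), where linear independence is applied to a single scalar equation to conclude that $\bar r=0$. In Example 1 equality is restored by passing from $\bar y$ to $\hat y=0$, as in our Theorem 2. Above the threshold, no choice of dual point need restore it.

For the rest of this section we assume:

**(D)** $m_2>k$ and $C_4\ne\mathbb R^{m_2}$. Either the Wolfe block is absent, or $m_1\ge k$ and $C_3$ is pointed.

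**Theorem 4** (Sharpness). *Assume (D). Let $\bar\lambda\in\Lambda$ and $\kappa>1$, and let $\ell\in\mathbb R^k$ satisfy*
$$\bar\lambda^T\ell>0,\qquad \max_i\ell_i+\kappa(\kappa-1)\min_i\ell_i<0.\tag{9}$$
*Then there are smooth kernels, independent of $x$ and satisfying (B) and (H$_\kappa$), such that*

(*i*) *(RP) has an efficient solution with weight $\bar\lambda$ and value $\ell$ that satisfies (KG),*

(*ii*) *$M\le0$ at every feasible point of (RD), and $M=0$ is attained for every weight.*

*Vectors $\ell$ satisfying (9) exist if and only if $\kappa>\kappa^*(\bar\lambda)$. In that case the gap $\bar\lambda^T\ell$ can be any positive number.*

**Theorem 5** (Tied arguments). *Assume (D), and add the constraint $r_1=r_2$ to (RP). Let $\kappa>1$, $\bar\lambda\in\Lambda$ and $G>0$ be arbitrary. There are smooth kernels satisfying (B), (H$_\kappa$) and Theorem 4(ii) for which the restricted program has an efficient solution with weight $\bar\lambda$ and $\bar\lambda^T\bar L=G$. This solution satisfies (KG), $\bar p=0$ and $\bar r_1=\dots=\bar r_k$.*

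The Wolfe kernel will have almost equal components. The Mond–Weir kernel will be radial except in a distant ball, where we insert a quadratic piece whose Taylor model produces the value $\ell$.

**Lemma 3.** *Let $m_1\ge k$, let $C_3$ be pointed, and let $\kappa>1$ and $\varepsilon>0$. There is a smooth map $\varphi:\mathbb R^{m_1}\to\mathbb R^k$ such that*

(*a*) *$I\preceq\nabla^2\varphi_i\preceq\kappa I$ and $|\varphi_i-\varphi_j|\le\varepsilon$ everywhere,*

(*b*) *$\varphi(0)=0$, $\varphi\ge0$ on $C_3$, and the $\nabla\varphi_i(0)$ are linearly independent elements of $C_3^*$,*

(*c*) *$Q_{\varphi_i}(y;0)\le0$ for all $y$, and $\varphi$ is bonvex at every point relative to $C_3$.*

**Proof** Since $C_3$ is pointed, $C_3^*$ contains linearly independent unit vectors $b_1,\dots,b_k$. Choose an even smooth function $\theta$ with $\theta(0)=0$ and $\theta''>0$, such that $\theta''=(\kappa-1)/(2k)$ on $[-1,1]$ and $\theta'''<0$ on $(1,\infty)$. Choose a smooth $\sigma$ with $\sigma(t)=t$ for $|t|\le2$ and $\sigma(t)=0$ for $|t|\ge3$.

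For small $\delta\in(0,\frac12]$, both $\vartheta=\theta$ and $\vartheta=\theta+\delta\sigma$ are quadratic on $[-1,1]$ and satisfy
$$0\le\vartheta''\le(\kappa-1)/k,\qquad t\,\vartheta'''(t)\le0 .$$
Since $\partial_tQ_\vartheta(t;w)=\frac12\vartheta'''(t)(w-t)^2$, we have $Q_\vartheta(t;w)\le\vartheta(w)$ for all $t$ when $|w|\le1$. Put
$$\varphi_i(y)=\tfrac12|y|^2+\sum_{j=1}^k\theta(b_j^Ty)+\delta\sigma(b_i^Ty).$$
The Hessian bounds hold, $\nabla\varphi_i(0)=\delta b_i$, and $Q_{\varphi_i}(y;w)\le\varphi_i(w)$ for $|w|\le1$.

Strong convexity gives $\varphi_i(v)\ge\delta b_i^Tv+\frac12|v|^2$. This is nonnegative if $v\in C_3$ or $|v|\ge1$. Thus (3) holds with $w=v$ for $|v|\le1$ and $w=0$ otherwise.

The differences $\varphi_i-\varphi_j$ are bounded. Replacing $\varphi(y)$ by $\tau^2\varphi(y/\tau)$ with small $\tau>0$ makes them at most $\varepsilon$ in absolute value and preserves the other properties. □

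Call $\omega:[0,\infty)\to(0,\infty)$ a *profile* if it is smooth, nonincreasing and constant near $0$. Let $\theta''=\omega$ and $\theta(0)=\theta'(0)=0$. The *radial function* with profile $\omega$ and centre $y^*$ is $h(y)=\theta(t)$, where $t=|y-y^*|$.

This function is smooth. Its Hessian eigenvalues $\theta''(t)$ and $\theta'(t)/t$ lie between $\inf\omega$ and $\sup\omega$. Direct calculation gives
$$Q_h(y;y^*)=\theta-t\theta'+\tfrac12t^2\theta''=\tfrac12\int_0^t\tau^2\omega'(\tau)\,d\tau\le0,\tag{10}$$
$$\min_{\tau\ge0}Q_h\big(y;y+\tau(y^*-y)\big)=N(t):=\theta(t)-\frac{\theta'(t)^2}{2\omega(t)} .\tag{11}$$
Moreover $N(0)=0$ and $N'=\theta'^2\omega'/(2\omega^2)\le0$.

Now fix $1<\mu_0<\mu<\kappa$ and a unit vector $b\in\mathbb R^{m_2}$. Let $\omega$ be a profile equal to $\mu$ on $[0,\frac14]$ and to $\mu_0$ on $[\frac12,\infty)$. With $\theta$ as above, set
$$\gamma=\frac{2\theta(1)}{\theta'(1)},\qquad \nu=\frac{\theta'(1)^2}{2\theta(1)}=\frac{\int_0^1\omega\theta'}{\int_0^1\theta'} .$$
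Then $\mu_0<\nu<\mu$. Also $\gamma>1$, because $\theta'$ vanishes at $0$ and is concave and nonlinear on $[0,1]$. Define
$$F_0(y)=\theta(|y-(\gamma-1)b|),\qquad P(y)=\tfrac12\big[\mu|y|^2-(\mu-\nu)(b^Ty)^2\big].$$

**Lemma 4.** *There are a closed ball $U$, with centre $\gamma b$ and radius less than $\frac14$, and a smooth function $F$ such that*

(*a*) *$F=F_0$ outside $U$ and $F=P$ near $\gamma b$,*

(*b*) *all eigenvalues of $\nabla^2F$ lie in one compact subset of $(1,\kappa)$,*

(*c*) *$Q_F(y;w)\le P(w)$ for $y\in U$ and $|w|\le\frac14$.*

**Proof** Put $D=P-F_0$. The identities $\frac12\nu\gamma^2=\theta(1)$ and $\nu\gamma=\theta'(1)$ show that $D$ and $\nabla D$ vanish at $\gamma b$. The eigenvalues of $\nabla^2D(\gamma b)$ are $\nu-\mu_0>0$ and $\mu-\theta'(1)>0$. Hence there are $a,\beta>0$ such that, on a sufficiently small ball $U$,
$$\nabla^2D\succeq aI,\qquad|\nabla D|\le a/8,\qquad|\nabla D|^2\le\beta D.$$
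For $y\in U$ and $|w|\le\frac14$, the vector $v=w-y$ has length at least $\frac12$. Therefore
$$\nabla D^Tv+\tfrac12v^T\nabla^2D\,v\ge\tfrac a4|v|^2.\tag{12}$$

We use the standard device of a logarithmic cut-off. Let $Z$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$, to $e^{-1/t}$ on $(0,\frac12]$ and to $1$ on $[1,\infty)$. It is convex on $(-\infty,\frac12]$, so $Z''\ge-\beta'Z$ everywhere for some $\beta'>0$.

Fix $0<t_0<\min_{\partial U}D$. For $\varepsilon>0$ let
$$\psi(t)=t\,Z\big(1+\varepsilon\log(t/t_0)\big)\quad(t>0),\qquad\psi(t)=0\quad(t\le0).$$
This smooth nonnegative function vanishes near $0$ and equals $t$ for $t\ge t_0$. Also
$$\psi'=Z+\varepsilon Z'\ge0,\qquad t\psi''=\varepsilon Z'+\varepsilon^2Z''\ge-\beta'\varepsilon^2\psi' .$$

Set $F=P-\psi(D)$ on $U$ and $F=F_0$ elsewhere. Then $F$ is smooth and (a) holds. Uniformly on $U$,
$$\nabla^2F=\nabla^2P-\psi'\nabla^2D-\psi''\nabla D\nabla D^T=(1-Z)\nabla^2P+Z\nabla^2F_0+O(\varepsilon).$$
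The Hessians of $P$ and $F_0$ have eigenvalues in $[\mu_0,\mu]$, so (b) holds for small $\varepsilon$. Finally, by (12),
$$\begin{aligned}P(w)-Q_F(y;w)&=\psi+\psi'\big(\nabla D^Tv+\tfrac12v^T\nabla^2D\,v\big)+\tfrac12\psi''(\nabla D^Tv)^2\\&\ge\psi'|v|^2\big(\tfrac a4-\tfrac12\beta\beta'\varepsilon^2\big),\end{aligned}$$
which is nonnegative for small $\varepsilon$. □

**Lemma 5.** *Let $\bar\lambda\in\Lambda$, $\bar\lambda^T\ell>0$, $1<\mu<\kappa$ and $R>0$. Let $\omega_1,\dots,\omega_k$ be profiles with values in $[\mu,\kappa]$ that equal $\mu$ on $[R,\infty)$. There are a smooth map $h:\mathbb R^{m_2}\to\mathbb R^k$, points $y^*,\bar y_2\in C_4$ and a closed ball $\Omega$ with the following properties.*

(*a*) *$I\preceq\nabla^2h_i\preceq\kappa I$, $h\ge h(y^*)=0$, and $h$ is bonvex at every point relative to $C_4$.*

(*b*) *Near $\bar y_2$, $h_i(y)=P(y)+a_i^Ty-\ell_i$, where $P$ is a quadratic form. The $a_i$ are linearly independent and orthogonal to $\bar y_2$, and $\sum_i\bar\lambda_ia_i\in C_4^*$.*

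(*c*) *For each $y\in\Omega$ there is $w\in C_4$ with $Q_{h_i}(y;w)\le-\ell_i$ for all $i$.*

(*d*) *Outside $\Omega$, $h_i$ is radial with centre $y^*$ and a profile $\tilde\omega_i$ that equals $\omega_i$ on $[0,R]$. The difference $\tilde\omega_i-\omega_i$ is independent of $i$.*

**Proof** Choose a unit vector $b\in\partial C_4$ and a supporting vector $z^0\in C_4^*\setminus\{0\}$ with $b^Tz^0=0$. Take $\omega,\gamma,P,F,U$ as above for this $b$ and $\mu$. Put $G=\bar\lambda^T\ell$, and choose $w^0\in\operatorname{int}C_4$ so small that $P(w^0)\le G/2$. Note that $(z^0)^Tw^0>0$.

Let $\ell'_i=\ell_i-G/2$. Since $\bar\lambda^T\ell'=G/2>0$, we have $\mathbb R^k=\mathbb R\bar\lambda\oplus(\ell')^\perp$. Define a linear map that sends $\bar\lambda$ to $Gz^0/(2(z^0)^Tw^0)$ and sends $(\ell')^\perp$ injectively into $\{b,w^0\}^\perp$. This is possible because $m_2-2\ge k-1$. The map is injective, and its columns $a_i$ satisfy
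$$a_i^Tb=0,\qquad\sum_i\bar\lambda_ia_i\in C_4^*,\qquad a_i^Tw^0=\ell_i-G/2.\tag{13}$$

Let $U'$ be the closed ball of radius $\frac12$ about $\gamma b$. Let $\chi$ be smooth, supported in $U'$ and equal to $1$ near $U$. Define $\sigma_i$ by $\sigma_i''=\omega_i-\mu$ and $\sigma_i(0)=\sigma_i'(0)=0$. It is affine on $[R,\infty)$. For large $T\ge4\max\{R,|w^0|\}$ put
$$y^*=T(\gamma-1)b,\qquad\bar y_2=T\gamma b,\qquad\Omega=TU',\qquad h_i(y)=T^2F(y/T)+E_i(y),$$
where
$$E_i(y)=\big(1-\chi(y/T)\big)\sigma_i(|y-y^*|)+\chi(y/T)(a_i^Ty-\ell_i).$$
Property (b) follows from Lemma 4(a) and (13). Property (d) holds with $\tilde\omega_i(t)=\omega(t/T)+\omega_i(t)-\mu$, whose values lie in $[\mu_0,\kappa]$.

On $\Omega$ we have $T/2\le|y-y^*|\le3T/2$. Hence, uniformly there,
$$E_i=O(T),\qquad\nabla E_i=O(1),\qquad\nabla^2E_i=O(1/T).$$
With Lemma 4(b), this proves the Hessian bounds for large $T$. Each $h_i$ is therefore convex. Its value and gradient vanish at $y^*$, so $h\ge0$.

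We examine the Taylor models in three regions.

- If $y\notin\Omega$, then $Q_{h_i}(y;y^*)\le0$ by (10).
- If $y\in\Omega\setminus TU$, then (10) gives $Q_{h_i}(y;y^*)=-c_0T^2+O(T)$, where $c_0=-\frac12\int_0^{1/2}\tau^2\omega'(\tau)\,d\tau>0$. For large $T$ this is at most $\min\{0,-\ell_i\}$.
- If $y\in TU$ and $w\in\{0,w^0\}$, then Lemma 4(c) gives $Q_{h_i}(y;w)\le P(w)+a_i^Tw-\ell_i$. The right side equals $-\ell_i$ at $w=0$ and is nonpositive at $w=w^0$.

This proves (c). It also shows that for every $y$ there is $w\in C_4$ with $Q_{h_i}(y;w)\le0\le h_i(v)$ for all $i$ and $v$. Thus (3) holds, and (a) follows. □

**Proof of Theorem 4** By (9), $\min_i\ell_i<0<\max_i\ell_i$. Relabel so that $\ell_1$ is the minimum. Again by (9), there is $R_0>0$ with
$$\tfrac12R_0^2<-\ell_1,\qquad\tfrac12\kappa(\kappa-1)R_0^2>\max_i\ell_i .$$
By continuity there are $R>R_0$, $\mu\in(1,\kappa)$ and $\varepsilon>0$ such that
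$$\frac{\mu R^2}2+\varepsilon<-\ell_1,\qquad\frac{\kappa^2R_0^2}{2\mu}-\frac{\kappa R^2}2-\varepsilon>\max_i\ell_i.\tag{14}$$
Let $\omega_1\equiv\mu$. For $i\ge2$, let $\omega_i$ be a profile equal to $\kappa$ on $[0,R_0]$ and to $\mu$ on $[R,\infty)$. Take $h$ from Lemma 5 and $\varphi$ from Lemma 3, with $\varphi=0$ if the Wolfe block is absent. Set
$$f(x_1,y_1)=-\varphi(y_1),\qquad g(x_2,y_2)=-h(y_2).$$
Conditions (B) and (H$_\kappa$) hold. The dual objective is $M=-\varphi(v_1)-h(v_2)\le0$, with equality at $v=(0,y^*)$. This proves (ii).

Take $\bar x=0$, $\bar y_1=0$, $\bar p=0$, the point $\bar y_2$ of Lemma 5, and $\bar r_i=-\bar y_2$ for all $i$. Then
$$\nabla h_i(\bar y_2)+\nabla^2h_i(\bar y_2)\bar r_i=a_i,\qquad L_i=-h_i(\bar y_2)+P(\bar y_2)=\ell_i .$$
By Lemmas 3(b) and 5(b), this point is feasible with weight $\bar\lambda$ and satisfies (KG).

To prove efficiency, consider any feasible point of (RP), with any weight $\lambda$. Inequality (2) with $w=0$ and Lemma 3 give
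$$\lambda^TL^W\ge0,\qquad L_i^W\ge-\varepsilon\quad\text{for all }i.\tag{15}$$
The second bound holds because the components of $L^W$ differ by at most $\varepsilon$. Put $\pi_i=\nabla h_i(y_2)+\nabla^2h_i(y_2)r_i$. By (2) and (4),
$$L_i^{MW}\ge-Q_{h_i}(y_2;w)+(w-y_2)^T\pi_i\quad\text{for all }w\in\mathbb R^{m_2},\tag{16}$$
$$\sum_i\lambda_i(w-y_2)^T\pi_i\ge0\quad\text{for all }w\in C_4.\tag{17}$$
Write $t=|y_2-y^*|$.

*Case 1: $y_2\in\Omega$.* Lemma 5(c) and (15)–(17) give $\lambda^TL\ge\lambda^T\ell$. As $\lambda>0$, the relation $L\le\ell$ forces $L=\ell$.

*Case 2: $y_2\notin\Omega$ and $t\le R$.* By (14) and (15),
$$L_1\ge-\varepsilon-h_1(y_2)\ge-\varepsilon-\mu R^2/2>\ell_1 .$$

*Case 3: $y_2\notin\Omega$ and $t>R$.* By (17), some $i$ has $(y^*-y_2)^T\pi_i\ge0$. Apply (16) along the whole ray from $y_2$ through $y^*$. This gives $L_i\ge-\varepsilon-N_i(t)$, where $N_i$ is the function (11) for $\tilde\omega_i$. We have $N_1(t)\le0$, and for $i\ge2$,
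$$N_i(t)\le N_i(R)\le\frac{\kappa R^2}2-\frac{\kappa^2R_0^2}{2\mu}.$$
In either event, (14) gives $L_i>\ell_i$. This proves (i).

It remains to decide when (9) is solvable. If it holds and $\ell_j$ is the minimum, then
$$0<\bar\lambda_j\ell_j+(1-\bar\lambda_j)\max_i\ell_i .$$
Hence $c(\bar\lambda)|\ell_j|<\max_i\ell_i<\kappa(\kappa-1)|\ell_j|$, so $\kappa>\kappa^*(\bar\lambda)$.

Conversely, let $c(\bar\lambda)<\beta<\kappa(\kappa-1)$. Put $-1$ in a coordinate of least weight and $\beta$ in all the others. Every positive multiple of this vector satisfies (9). □

**Proof of Theorem 5** Let $\ell_i=-1$ for $i\ne2$, and choose $\ell_2$ so that $\bar\lambda^T\ell=G$. Use the preceding construction with $\varepsilon=\frac12$, $R=1$, any $\mu\in(1,\kappa)$, and $\omega_i\equiv\mu$ for all $i$. The proposed solution, the dual values, (15)–(17) and Case 1 are as before.

Suppose that $y_2\notin\Omega$. Taking $w=y^*$ in (16) and (17) and using (10), we get $\lambda^TL^{MW}\ge0$. All $h_i$ coincide near $y_2$ and $r_1=r_2$, so $L_1^{MW}=L_2^{MW}$. Hence $L_i^{MW}\ge0$ for some $i\ne2$. For that index $L_i\ge-\frac12>\ell_i$, which proves efficiency. □

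## 5 Special cases

(*i*) If the Wolfe block is absent and the cones are nonnegative orthants, the programs are the Mond–Weir pair of Suneja et al. [14]. For $m_2>k$, Theorems 2 and 4 give the exact threshold for that pair.

(*ii*) The threshold is largest for equal weights, where it equals $\frac12\big(1+\sqrt{(k+3)/(k-1)}\big)$. For $k=2$ this is $(1+\sqrt5)/2$. Under (D), any larger ratio permits a gap for every $k\ge2$ and every weight.

(*iii*) The solution in Theorem 5 remains efficient if we impose $p_1=\dots=p_k$ and $r_1=\dots=r_k$. Thus, under (D), the pair with a single argument in each block permits a gap for every $\kappa>1$.

(*iv*) The examples can be made strongly convex in $x$ by adding $\frac12|x_1|^2$ to each $f_i$ and $\frac12|x_2|^2$ to each $g_i$. Condition (B), the efficient solution and its value are preserved. Theorem 1, applied to the primal point $(0,(0,y^*),\lambda,0,0)$, gives $\lambda^TM\le0$ on $(RD)_\lambda$, and $M=0$ is still attained. The weighted gap is therefore unchanged.

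## 6 Conclusions

For the Pareto order, under bonvexity and the dimension and cone assumptions (D), the curvature condition (H$_\kappa$) guarantees strong duality at weight $\lambda$ exactly when $\kappa\le\kappa^*(\lambda)$. Adding the local hypotheses of [8] does not enlarge this range. Tying two Mond–Weir arguments removes the guarantee for every $\kappa>1$.

The proof of Theorem 2 uses weights close to the boundary of the simplex, which a larger ordering cone may exclude. We have not determined the threshold for such cones.
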